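\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\usepackage[margin=1.1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\vol}{vol}
\newcommand{\T}{\mathsf{T}}

\title{Distributed Newton Methods Beyond the Square Root:\\ Convex Network Flow in $\tilde{\mathcal O}(\kappa^{1/3})$ SDDM Solves}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We show that a convex network flow problem whose dual has condition number $\kappa$ can be solved to accuracy $\epsilon$ with $\tilde{\mathcal O}(\kappa^{1/3}\log\frac1\epsilon)$ linear systems in symmetric diagonally dominant M-matrices (SDDM) supported on the network. The network size enters only through logarithms. To our knowledge, all earlier bounds of this kind grow at least as the square root of the condition number, and for general convex functions the square root is unavoidable even with access to Hessians.

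The method is deterministic, needs no line search, and assumes no continuity of the Hessian. On bounded-degree expanders with cost curvatures in $[\gamma,\Gamma]$, it reaches inverse-polynomial accuracy in $(\Gamma/\gamma)^{1/3}n^{o(1)}$ rounds of $\mathcal O(\log n)$-bit messages, against $\tilde{\mathcal O}((\Gamma/\gamma)^{1/2})$ for accelerated gradient descent.
\end{abstract}

\section{Introduction}

In network flow optimization, one routes a demand at minimum total cost, where each edge has a convex cost. The Hessian of the dual problem is a weighted Laplacian of the network. Zargham \textit{et al.}~\cite{add} used this to approximate Newton directions locally. Tutunov, Bou-Ammar and Jadbabaie~\cite{tbj} went further and computed them to any precision with a distributed SDDM solver derived from that of Peng and Spielman~\cite{ps}. The aim of both papers was to escape the slow convergence of gradient methods.

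The linear-algebra half of this program has largely succeeded. A Laplacian system with arbitrary polynomially bounded weights can be solved in $n^{o(1)}(\sqrt n+\mathrm{diam}(\mathcal G))$ rounds on any network~\cite{forster}, and in $n^{o(1)}$ rounds on expanders~\cite{shortcuts}.

Less is known about how many such systems are needed. Suppose that the costs have curvature in $[\gamma,\Gamma]$. The iteration bound of~\cite{tbj} grows linearly with the initial dual gap and quadratically with a Lipschitz constant of the Hessian. By comparison, Nesterov's method~\cite{nesterov} and ADMM~\cite{gb} need $\mathcal O(\sqrt{\Gamma/\gamma}\log\frac1\epsilon)$ solves in the \emph{unweighted} Laplacian and use no second derivatives. Moreover, for general smooth and strongly convex functions, Hessian queries cannot improve on the square root~\cite{as}. So the basic question has remained: does the freedom to reweight the Laplacian improve the worst-case dependence on conditioning?

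\textbf{Contributions:} We prove that it does. Our method uses
\[
\tilde{\mathcal O}\left(\kappa^{1/3}\log\tfrac1\epsilon\right)
\]
SDDM solves, where $\kappa$ is the condition number of the dual after scaling by degrees. On bounded-degree networks satisfying the assumptions of~\cite{tbj}, we have $\kappa=\mathcal O(\Gamma/\gamma)$. The result also allows capacities and one-way edges, provided that $\kappa$ is finite.

The proof starts by replacing each edge's flow with its thermal average at a small temperature. A maximum principle shows that this moves \emph{every} node price only slightly. We can then work inside a box, where an accelerated method with horizon $k$ changes each price by about $1/k$ per step. Edges that are almost linear on this scale are handled by the linear solver. On the other edges, the heating supplies enough curvature to lower the condition number to about $\kappa/k$. Acceleration succeeds when $k^2\ge\kappa/k$, which gives the cube root.

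\section{Network Flows and SDDM Solvers}

\subsection{Problem Setting}

Let $\mathcal G=(\mathcal N,\mathcal E)$ be a connected directed graph with $n$ nodes and node-edge incidence matrix $A$. For $b\perp\mathbf 1$ and closed convex costs $\Phi_e$, the primal and dual problems are
\[
\min_{Ax=b}\ \sum_e\Phi_e(x_e),
\qquad
\min_\lambda\ q(\lambda)=\sum_e\Phi_e^*\big((A^\T\lambda)_e\big)-b^\T\lambda .
\]
We call $\lambda$ the prices, $t=A^\T\lambda$ the tensions, and $\psi_e=(\Phi_e^*)'$ the \emph{law} of edge $e$. The law determines the cost up to a constant, and both endpoints know it.

\begin{assumption}\label{ass}
The laws are nonconstant, and there are known numbers $0\le w_e\le c_e$ and $\kappa\ge1$ such that
\[
w_e\le\frac{\psi_e(t)-\psi_e(t')}{t-t'}\le c_e\qquad\text{for all }t\ne t',
\]
and, with $d_v=\sum_{e\ni v}c_e$,
\begin{equation}\label{poincare}
\min_{\alpha\in\mathbb R}\sum_v d_v(u_v-\alpha)^2\le\kappa\sum_e w_e(A^\T u)_e^2\qquad\text{for all }u\in\mathbb R^n .
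\end{equation}
\end{assumption}

Two cases are of particular interest.
\begin{enumerate}
\item If $\gamma\le\ddot\Phi_e\le\Gamma$, as in~\cite{tbj}, take $w_e=1/\Gamma$ and $c_e=1/\gamma$. Then~\eqref{poincare} holds for $\kappa\ge\Gamma/(\gamma\nu_2)$, where $\nu_2$ is the spectral gap of the normalized Laplacian. This gap is at least the algebraic connectivity divided by the maximum degree.
\item Suppose that every node $v\neq0$ has an edge to a ground node $0$ with $w_{(v,0)}\ge d_v/\kappa$. Then~\eqref{poincare} holds with $\alpha=u_0$. This is a nonlinear SDDM system. The other edges may have $w_e=0$, and hence capacities.
\end{enumerate}

By~\eqref{poincare}, $q$ has a minimizer $\lambda^\star$, unique up to adding a constant. It satisfies $A\psi(A^\T\lambda^\star)=b$, and $x^\star=\psi(A^\T\lambda^\star)$ is the optimal flow. We choose the unit of flow so that $\min_v d_v=1$, and set
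\[
D=\mathrm{diag}(d),\qquad V=\sum_v d_v=2\sum_e c_e,\qquad \ell=\lceil\log_2(\kappa V)\rceil+20 .
\]
The nodes know $\ell$, and $\tilde{\mathcal O}$ hides powers of it. We measure errors by $\osc(u)=\max_v u_v-\min_v u_v$. Keeping only the two extreme nodes in~\eqref{poincare} gives
\begin{equation}\label{osc}
\osc(u)^2\le2\kappa\sum_e w_e(A^\T u)_e^2 .
\end{equation}

An \emph{SDDM solve} takes a vector $r$ and a matrix $M=AWA^\T+W'$, with $W$ and $W'$ positive diagonal. It returns $\tilde u$ with $\|\tilde u-M^{-1}r\|_M\le\epsilon'\|M^{-1}r\|_M$, where $\|u\|_M^2=u^\T Mu$. We only need $\epsilon'=2^{-\mathcal O(\ell)}$. As usual in distributed computing, local computation is free. Here it includes scalar integrals and scalar root finding on a single edge.

\subsection{Newton Steps in a Box}

Our basic tool is the box-constrained Newton method introduced for matrix scaling in~\cite{cmtv,alow}. We need a version that uses the linear solver as a black box.

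\begin{lemma}\label{box}
Let $\Theta(z)=\sum_e\Theta_e((A^\T z)_e)+\sum_v\Theta_v(z_v)$, where all terms have continuous positive second derivatives, and let $M(z)=\nabla^2\Theta(z)$. Suppose that, for a starting point $z_0$:
\begin{enumerate}
\item[(i)] $M(z')\preceq3M(z)$ whenever $\|z-z'\|_\infty\le\frac1{32}$;
\item[(ii)] on $\mathcal S=\{\Theta\le\Theta(z_0)+1\}$ we have $\|z\|_\infty=\mathcal O(\ell)$ and $2^{-\mathcal O(\ell)}D\preceq M(z)\preceq2^{\mathcal O(\ell)}D$;
\item[(iii)] $\Theta(z_0)-\min\Theta\le2^{\mathcal O(\ell)}$.
\end{enumerate}
Then for any constant $C$, we can find $z$ with $\Theta(z)\le\min\Theta+2^{-C\ell}$ using $\mathcal O(\ell^5)$ SDDM solves and as many exchanges between neighbors.
\end{lemma}
\begin{proof}
See Appendix~\ref{appA}.
\end{proof}

\section{An Accelerated Distributed Newton Method}

Our main result is the following.

\begin{theorem}\label{main}
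Under Assumption~\ref{ass}, for every $\epsilon\in(0,\frac12]$ a deterministic algorithm returns prices $\lambda$ with
\[
\osc(\lambda-\lambda^\star)\le\epsilon\,\osc(\lambda^\star),
\qquad
q(\lambda)-q(\lambda^\star)\le\epsilon^2\big(q(0)-q(\lambda^\star)\big).
\]
It uses $\mathcal O\big(\kappa^{1/3}\ell^{10}\log\frac1\epsilon\big)$ SDDM solves, as many exchanges between neighbors, and one global sum at the start.
\end{theorem}

In particular, the flow $x=\psi(A^\T\lambda)$ satisfies $|x_e-x^\star_e|\le\epsilon\,c_e\osc(\lambda^\star)$ on every edge.

Most of this section constructs a ``crude'' solver: \emph{assuming $\osc(\lambda^\star)\le1$, it finds $\lambda$ with $\osc(\lambda-\lambda^\star)\le\frac12$}. We keep this assumption until Section~\ref{count}, where rescaling gives the theorem. The parameters are
\begin{equation}\label{params}
\eta=\frac1{32\,\ell\sqrt\kappa},\qquad \rho=3\ell,\qquad g=4^{-\ell},\qquad k=\big\lceil67(\kappa\ell^4)^{1/3}\big\rceil .
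\end{equation}
They satisfy $k^3\ge32\rho^2/\eta^2$.

\subsection{Heating the Edges}

Give edge $e$ the temperature $T_e=\eta^2c_e$. Its \emph{heated law} is
\[
\varphi_e(t)=\frac{\int x\,e^{(tx-\Phi_e(x))/T_e}\,dx}{\int e^{(tx-\Phi_e(x))/T_e}\,dx}.
\]
This is the construction behind the entropic barrier of Bubeck and Eldan~\cite{be}, and part (b) below is their self-concordance argument. We omit the index $e$ when discussing a single edge.

\begin{lemma}\label{heat}
The heated law is smooth, and:
\begin{enumerate}
\item[(a)] $\varphi'>0$ and $w\le\varphi'\le c$;
\item[(b)] the width $s(t)=\sqrt{T/\varphi'(t)}$ is $1$-Lipschitz;
\item[(c)] $(\varphi(t)-\psi(t'))(t-t')\ge-T$ for all $t,t'$.
\end{enumerate}
\end{lemma}
\begin{proof}
See Appendix~\ref{appB}.
\end{proof}

By (a) and~\eqref{poincare}, the heated system $A\varphi(A^\T\hat\lambda)=b$ has a solution $\hat\lambda$. Write $\hat t=A^\T\hat\lambda$ and $\hat x=\varphi(\hat t)$. Summing (c) over the edges would only show that $\hat\lambda$ is close to $\lambda^\star$ on average. The truncation method of De Giorgi and Stampacchia~\cite{stampacchia} gives a bound at every node.

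\begin{lemma}\label{bias}
$\osc(\hat\lambda-\lambda^\star)\le\frac14$.
\end{lemma}
\begin{proof}
Let $\vol(S)=\sum_{v\in S}d_v$ and $u=\hat\lambda-\lambda^\star$. Add a constant to $u$ so that $\{u>0\}$ and $\{u<0\}$ both have volume at most $V/2$. Put $t^\star=A^\T\lambda^\star$ and $\delta=A^\T u=\hat t-t^\star$. Apply Lemma~\ref{heat}(c) at the midpoint of $t_e^\star$ and $\hat t_e$, and Lemma~\ref{heat}(a) between that midpoint and $\hat t_e$. This gives
\begin{equation}\label{defect}
(\hat x_e-x_e^\star)\,\delta_e\ge\tfrac12w_e\delta_e^2-2T_e .
\end{equation}

For $\theta\ge0$, let $S_\theta=\{u>\theta\}$ and $u^\theta=(u-\theta)_+$. Then $(A^\T u^\theta)_e=\sigma_e\delta_e$ for some $\sigma_e\in[0,1]$, and we may take $\sigma_e=0$ when $e$ does not touch $S_\theta$. Multiply~\eqref{defect} by $\sigma_e$ and sum. The left side vanishes because $A(\hat x-x^\star)=0$. Since $\sigma_e^2\le\sigma_e$, we get
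\[
\sum_e w_e(A^\T u^\theta)_e^2\le4\sum_e\sigma_eT_e\le4\eta^2\vol(S_\theta).
\]
The support of $u^\theta$ has volume at most $V/2$. By Cauchy--Schwarz, the left side of~\eqref{poincare} for $u^\theta$ is therefore at least $\frac12\sum_v d_v(u^\theta_v)^2$. With $\omega=4\eta\sqrt\kappa$, it follows that
\[
\omega^2\vol(S_{\theta+\omega})\le\sum_v d_v(u_v^\theta)^2\le8\kappa\eta^2\vol(S_\theta)=\tfrac12\omega^2\vol(S_\theta).
\]
So $\vol(S_{\ell\omega})\le2^{-\ell}V<1$, and $S_{\ell\omega}$ is empty. Thus $u\le\ell\omega=\frac18$. The same argument applies to $-u$.
\end{proof}

It remains to find $\hat\lambda$ to within $\frac14$. Since $\osc(\hat\lambda)\le\frac54$, we normalize it so that $\|\hat\lambda\|_\infty\le1$.

\subsection{Anchored Models}

Each edge keeps an \emph{anchor} $a_e\in[-2\rho,2\rho]$, which is its current guess for $\hat t_e$. The anchors need not be the tensions of any price vector. We measure their error by
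\[
\Delta(a)=\sum_e\Delta_e(a_e),\qquad \Delta_e(a_e)=(\varphi_e(a_e)-\hat x_e)(a_e-\hat t_e)\ge0 .
\]

We modify each law in two ways. First, we blur it by an amount proportional to the distance from the anchor. Let
\[
p(r)=\frac1Z\Big(\exp\big(40\ell\,\min\{r,\tfrac15-r\}_+\big)-1\Big),
\]
where $Z$ makes $p$ a probability density. Its support is $[0,\frac15]$. Integrating over $[\frac1{20},\frac3{20}]$ shows that $Z\ge(e^{2\ell}-1)/10\ge1/g$. Define
\[
\bar\varphi(t)=\int\varphi\big(a+e^{-r}(t-a)\big)\,p(r)\,dr .
\]
Second, we add a linear conductance in parallel. With $s=s(a)$, put
\[
H^0=\frac{T}{s(s+4\rho)},\qquad H=H^0+gc,\qquad \chi(t)=\bar\varphi(t)+H(t-a).
\]

Let $\bar\Psi_e$ be an antiderivative of $\bar\varphi_e$, and let $\Pi(\lambda)=g\sum_v d_v\cosh\lambda_v$. This penalty acts as a soft box. The \emph{model} is $F=f+h$, where, with $t=A^\T\lambda$,
\[
f(\lambda)=\sum_e\bar\Psi_e(t_e),\qquad h(\lambda)=\tfrac12\sum_eH_e(t_e-a_e)^2-b^\T\lambda+\Pi(\lambda).
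\]
Given prices $\lambda$, each edge computes a new anchor $a^+$ from $\varphi(a^+)=\bar\varphi(t)$. Since $\varphi$ is increasing and $e^{1/5}\le\frac54$,
\begin{equation}\label{between}
t-a^+=\vartheta\,(a^+-a)\qquad\text{for some }\vartheta\in[0,\tfrac14].
\end{equation}
In particular, $a^+$ lies between $a$ and $t$.

The next two lemmas show that minimizing the model halves $\Delta$, up to a small additive term, and that the model's Hessian changes slowly.

\begin{lemma}\label{progress}
For every $\lambda$,
\[
\Delta(a^+)+\Pi(\lambda)\le\tfrac12\Delta(a)+2gV(\rho^2+1)+\nabla F(\lambda)^\T(\lambda-\hat\lambda).
\]
\end{lemma}
\begin{proof}
On a single edge,
\[
(\chi(t)-\hat x)(t-\hat t)=\Delta_e(a^+)+\vartheta\,(\varphi(a^+)-\hat x)(a^+-a)+H(t-a)(t-\hat t).
\]
The middle term is negative only if $a^+$ lies between $a$ and $\hat t$. In that case its absolute value is at most $\frac14\Delta_e(a)$, by monotonicity.

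The last term is at least $-\frac14H(a-\hat t)^2$. Lemma~\ref{heat}(b) gives $\varphi'(a+u)\ge T/(s+|u|)^2$. Integrating and using $|a-\hat t|\le4\rho$, we get
\[
|\varphi(a)-\hat x|\ge\frac{T\,|a-\hat t|}{s(s+|a-\hat t|)}\ge H^0|a-\hat t|.
\]
So the last term is at least $-\frac14\Delta_e(a)-4gc\rho^2$. Summing over the edges and using $A\hat x=b$,
\[
\Delta(a^+)\le\tfrac12\Delta(a)+2gV\rho^2+(A\chi(t)-b)^\T(\lambda-\hat\lambda).
\]
Finally, $A\chi(t)-b=\nabla F(\lambda)-\nabla\Pi(\lambda)$, and convexity gives
\[
-\nabla\Pi(\lambda)^\T(\lambda-\hat\lambda)\le\Pi(\hat\lambda)-\Pi(\lambda)\le2gV-\Pi(\lambda).\qedhere
\]
\end{proof}

\begin{lemma}\label{stable}
If $|t-t'|\le\frac1{16k}$, then $\bar\varphi'(t')\le3\bar\varphi'(t)+k^2H$.
\end{lemma}
\begin{proof}
Let $\tau=\rho/k$, $\delta=t-a$ and $\delta'=t'-a$. We have
\begin{equation}\label{slope}
\bar\varphi'(t')=\int_0^{1/5}e^{-r}\varphi'(a+e^{-r}\delta')\,p(r)\,dr .
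\end{equation}
We consider three cases.
\begin{enumerate}
\item \emph{$|\delta'|\le2\tau$ and $s\ge4\tau$.} By Lemma~\ref{heat}(b), the width is at least $s/2$ between $a$ and $t'$. Hence
\[
\bar\varphi'(t')\le4T/s^2=4(1+4\rho/s)H^0\le4(1+k)H^0\le k^2H .
\]

\item \emph{$|\delta'|\le2\tau$ and $s<4\tau$.} This is the case that determines $k$. By~\eqref{params},
\[
k^2H^0\ge\frac{k^2T}{4\tau\cdot8\rho}=\frac{k^3\eta^2}{32\rho^2}\,c\ge c\ge\bar\varphi'(t').
\]

\item \emph{$|\delta'|>2\tau$.} Since $|\delta-\delta'|\le\frac1{16k}\le\frac{\tau}{40\ell}$, we have $\delta'=e^\alpha\delta$ with $|\alpha|\le\frac1{40\ell}$. The function $\ln(p+1/Z)$ is $40\ell$-Lipschitz on $\mathbb R$, so $p(r)\le e\,p(r-\alpha)+e/Z$. Substituting in~\eqref{slope} and shifting $r$ by $\alpha$ gives
\[
\bar\varphi'(t')\le e^{1-\alpha}\bar\varphi'(t)+\frac{e\,c}{5Z}\le3\bar\varphi'(t)+gc\le3\bar\varphi'(t)+H .\qedhere
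\]
\end{enumerate}
\end{proof}

\subsection{The ``Crude'' Solver}

We minimize the model with the contracting proximal scheme of Doikov and Nesterov~\cite{dn}. Write $\|u\|_H^2=\sum_eH_e(A^\T u)_e^2$. Given iterates $y_j$ and $z_j$, define
\[
\Theta_j(z)=k\,f\Big(y_j+\frac{z-y_j}k\Big)+h(z)+\frac{k-1}2\|z-z_j\|_H^2 .
\]
The Hessian of $\Theta_j$ has edge weights $(\bar\varphi_e'+k^2H_e)/k$. By Lemma~\ref{stable}, these are stable over a box of constant size, which is what Lemma~\ref{box} requires.

\begin{algorithm}[h]
\caption{CrudeFlowSolve}\label{alg}
\begin{algorithmic}[1]
\STATE \textbf{Input:} laws $\psi_e$ and demand $b$ with $\osc(\lambda^\star)\le1$
\STATE \textbf{Initialize:} $a=0$
\FOR{$i=0$ to $\ell$}
\STATE form the model $F$ from the anchors $a$, and set $y_0=z_0=0$
\FOR{$j=0$ to $K-1$, where $K=\mathcal O(k\ell)$}
\STATE $z_{j+1}=$ approximate minimizer of $\Theta_j$, by Lemma~\ref{box} started at $y_j$
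\STATE $y_{j+1}=y_j+(z_{j+1}-y_j)/k$
\ENDFOR
\STATE set $\lambda=y_K$, and on each edge set $a_e=\varphi_e^{-1}\big(\bar\varphi_e((A^\T\lambda)_e)\big)$
\ENDFOR
\STATE \textbf{return} $\lambda$
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{inner}
Let $a\in[-2\rho,2\rho]^{\mathcal E}$, and let $z^\star$ minimize $F$. For any constant $C$, lines 5--8 achieve $\|y_K-z^\star\|_\infty\le2^{-C\ell}$ with $\mathcal O(k\ell^6)$ SDDM solves.
\end{lemma}
\begin{proof}
See Appendix~\ref{appB}.
\end{proof}

\subsection{Convergence Guarantees}

\begin{lemma}\label{crude}
Algorithm~\ref{alg} uses $\mathcal O(\kappa^{1/3}\ell^9)$ SDDM solves and returns $\lambda$ with $\osc(\lambda-\lambda^\star)\le\frac12$.
\end{lemma}
\begin{proof}
Let $\Delta^{(i)}$ be the error of the anchors at the start of iteration $i$. We show by induction that the anchors lie in $[-2\rho,2\rho]$, that $\Delta^{(i)}\le2V$, and that
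\begin{equation}\label{recursion}
\Delta^{(i+1)}\le\tfrac12\Delta^{(i)}+2^{-\ell}V .
\end{equation}
Initially $\Delta^{(0)}\le\sum_e c_e\hat t_e^2\le2V$. Also, since $\ell\ge20$,
\[
2gV(\rho^2+1)+g\le27\ell^24^{-\ell}V\le2^{-\ell}V .
\]

Apply Lemma~\ref{progress} at the exact minimizer $z^\star$. It gives $\Pi(z^\star)\le2V$, so $\|z^\star\|_\infty\le\ln(4V/g)\le\rho-1$. By Lemma~\ref{inner}, the computed prices satisfy $\|\lambda\|_\infty\le\rho$, and by~\eqref{between} the new anchors stay in range.

On $[-\rho,\rho]^n$ the Hessian of $F$ has entries of size $2^{\mathcal O(\ell)}$, and $n\le2^\ell$. For a large enough $C$ in Lemma~\ref{inner}, we therefore have $\|\nabla F(\lambda)\|_1\le g/(2\rho)$. So $\nabla F(\lambda)^\T(\lambda-\hat\lambda)\le g$, and Lemma~\ref{progress} at $\lambda$ gives~\eqref{recursion}. This completes the induction.

By~\eqref{recursion}, both $\Delta^{(\ell)}$ and $\Delta^{(\ell+1)}$ are at most $4\cdot2^{-\ell}V\le2^{-18}/\kappa$. In the last iteration,~\eqref{between} gives
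\[
|t-\hat t|\le\tfrac54|a^+-\hat t|+\tfrac14|a-\hat t|
\]
on each edge. Since $\Delta_e(a)\ge w(a-\hat t)^2$, and likewise for $a^+$, we get $\sum_ew_e(t_e-\hat t_e)^2\le2^{-16}/\kappa$. Now~\eqref{osc} yields $\osc(\lambda-\hat\lambda)\le\frac14$, and Lemma~\ref{bias} gives the claimed error. The number of solves is $\mathcal O(k\ell^7)=\mathcal O(\kappa^{1/3}\ell^9)$.
\end{proof}

\subsection{Iteration Count and Round Complexity}\label{count}

\begin{proof}[Proof of Theorem~\ref{main}]
Let $r_0=\|\nabla q(0)\|_1$, which is the one global sum. If $r_0=0$, return $0$. Otherwise, since $\nabla q(0)\perp\mathbf 1$,
\[
\sum_ew_e(A^\T\lambda^\star)_e^2\le-\nabla q(0)^\T\lambda^\star\le\tfrac12r_0\osc(\lambda^\star).
\]
So $\osc(\lambda^\star)\le\kappa r_0$ by~\eqref{osc}. In the other direction, $r_0\le2\sum_ec_e|(A^\T\lambda^\star)_e|\le V\osc(\lambda^\star)$.

We maintain $\bar\lambda$ and $\beta$ with $\osc(\bar\lambda-\lambda^\star)\le\beta$, starting from $\bar\lambda=0$ and $\beta=\kappa r_0$. Consider the instance with laws $t\mapsto\psi_e((A^\T\bar\lambda)_e+\beta t)/\beta$ and demand $b/\beta$. It has the same $w$, $c$ and $\kappa$, and its solution is $(\lambda^\star-\bar\lambda)/\beta$. Run Algorithm~\ref{alg} on it, add $\beta$ times the output to $\bar\lambda$, and halve $\beta$. Lemma~\ref{crude} preserves the invariant.

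After $2\ell+\lceil\log_2\frac1\epsilon\rceil$ such phases, $\osc(\bar\lambda-\lambda^\star)\le2^{-\ell}\epsilon\osc(\lambda^\star)$. The bound on the dual gap follows from
\[
q(\bar\lambda)-q(\lambda^\star)\le\frac V4\osc(\bar\lambda-\lambda^\star)^2,
\qquad
q(0)-q(\lambda^\star)\ge\frac{\osc(\lambda^\star)^2}{4\kappa}.
\]
Multiplying the number of phases by the cost in Lemma~\ref{crude} gives the stated count.
\end{proof}

We now count rounds in the CONGEST model, where each edge carries $\mathcal O(\log n)$ bits per round. We use Theorem~1.2 of~\cite{shortcuts}: a Laplacian system with integer weights in $[1,\mathrm{poly}(n)]$ can be solved to accuracy $\epsilon'$, with high probability, in $n^{o(1)}\mathrm{poly}(\mathrm{SQ})\log\frac1{\epsilon'}$ rounds. Here $\mathrm{SQ}$ is the shortcut quality of the network, which is $n^{o(1)}$ for expanders~\cite{shortcuts}.

\begin{corollary}\label{congest}
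Let $\mathcal G$ have bounded degree and algebraic connectivity $\Omega(1)$. Let $\gamma\le\ddot\Phi_e\le\Gamma$, with $\Gamma/\gamma$ and $1/\epsilon$ at most $\mathrm{poly}(n)$. After the initial sum, the guarantees of Theorem~\ref{main} are achieved with high probability in $(\Gamma/\gamma)^{1/3}n^{o(1)}$ rounds.
\end{corollary}
\begin{proof}
Here $\kappa=\mathcal O(\Gamma/\gamma)$ and $\ell=\mathcal O(\log n)$. To solve $(AWA^\T+W')u=r$, take two copies of $\mathcal G$ with weights $W$ and join the copies of each node $v$ by an edge of weight $W'_{vv}/2$. The Laplacian system with right side $(r,-r)$ has solution $(u,-u)$. The doubled graph is again a bounded-degree expander, and $\mathcal G$ simulates it with constant overhead.

All weights lie between $n^{-\mathcal O(1)}$ and $n^{\mathcal O(1)}$. Rounding the weights, right sides and Newton iterates to $\mathcal O(\log n)$ bits stays within the error allowed in Appendix~\ref{appA}. Both endpoints of an edge compute its anchor, flow and weight from the iterates that they exchange, so no other messages are needed.
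\end{proof}

\subsection{Comparison to Existing Literature}

Accelerated gradient descent scaled by $D$ takes $\mathcal O(\sqrt\kappa\log\frac1\epsilon)$ steps under Assumption~\ref{ass}~\cite{nesterov}. When $\gamma\le\ddot\Phi_e\le\Gamma$, a fixed Laplacian preconditioner reduces this to $\mathcal O(\sqrt{\Gamma/\gamma}\log\frac1\epsilon)$ solves. Arjevani and Shamir~\cite{as} proved an $\Omega(\sqrt\kappa)$ lower bound for deterministic methods that query values, gradients and Hessians of a general function. Theorem~\ref{main} is consistent with it because we use the edge structure and the maximum principle.

Interior point methods need $\tilde{\mathcal O}(\sqrt{|\mathcal E|})$ solves, or $\tilde{\mathcal O}(\sqrt n)$ for linear costs~\cite{ls}. In the setting of Corollary~\ref{congest}, the best earlier bound that we know is therefore $\min\{\Gamma/\gamma,n\}^{1/2}n^{o(1)}$ rounds. Ours is smaller by a polynomial factor whenever $\Gamma/\gamma=n^\alpha$ with $0<\alpha<\frac32$.

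Other improvements on the square root involve different parameters. Width reduction~\cite{ckmst} and regularized path following~\cite{amv} give iteration counts that are powers of $|\mathcal E|$. Box and ball Newton methods~\cite{cmtv,alow,ball} assume that the Hessian is stable, whereas we have to create that stability. The Newton solver of~\cite{livne} is a recent practical implementation of the loop studied in~\cite{tbj}. The almost-linear-time algorithm of~\cite{chen} bounds sequential work, which Theorem~\ref{main} does not improve.

Two further ideas are close to ours. The anchored model is a relative of the proximal method of multipliers~\cite{rock}. Xiong and Freund~\cite{xf} use the central path to rescale a first-order method, much as the heated law determines our weights $H$.

\textbf{Special Cases:} Suppose that $\gamma\le\ddot\Phi_e\le\Gamma$. If $\nu_2=\Omega(1)$, Theorem~\ref{main} gives $\tilde{\mathcal O}((\Gamma/\gamma)^{1/3}\log\frac1\epsilon)$ solves, whatever the degrees. In general, up to logarithms, it improves on the fixed Laplacian preconditioner exactly when $\Gamma/\gamma>\nu_2^{-2}$. On paths, grids and barbells it therefore helps only for very badly conditioned costs.

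Networks of one-way edges suggest why the exponent is $\frac13$. Take a digraph with $m$ arcs and no isolated nodes, in which every node reachable from a source is reachable within $L$ arcs. Give each arc the law $4mL\,t_+$, join each node $v$ to a ground node by the law $\deg(v)\,t$, and send one unit from the source to the ground. Then $\kappa\le4mL+1$.

Set the ground price to $0$. Flow runs from higher to lower prices, so it decomposes into paths from the source to the ground. Hence unreachable nodes have price $0$, and the source has the largest price, which lies in $[\frac1{2m},1]$. Each arc carries at most one unit, so reachable nodes have price at least $\frac1{4m}$. An algorithm with exponent $\alpha$ in place of $\frac13$ thus decides reachability in $\tilde{\mathcal O}((mL)^\alpha)$ solves. For $m=\mathcal O(n)$ and $L=\sqrt n$, our exponent gives $\tilde{\mathcal O}(\sqrt n)$ steps, as do breadth-first search and interior point methods. Any smaller exponent would beat both. This is evidence, and not a lower bound.

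\section{Conclusion}

We showed that reweighted SDDM solves lower the dependence of network flow optimization on its condition number from a square root to a cube root. On expanders this saves a polynomial factor in communication rounds. The result is asymptotic: the logarithmic factors are large, and we report no experiments. Two questions remain open. Is the exponent $\frac13$ optimal? Can the bound $\sqrt{\Gamma/\gamma}$ be beaten on every network, regardless of its spectral gap?

\appendix

\section{SDDM Solver Proofs}\label{appA}

\begin{proof}[Proof of Lemma~\ref{box}]
Fix $z\in\mathcal S$, and write $M=M(z)$, $r=\nabla\Theta(z)$ and $G=\Theta(z)-\min\Theta$. In place of the vertex sparsifiers of~\cite{cmtv}, we use a chain of resolvents.

\textbf{The chain.} By (ii), there are $J=\mathcal O(\ell)$ and $\theta_j=2^{-j}\theta_0$, fixed in advance, with $\theta_JD\preceq M\preceq\theta_0D$. Let
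\[
P_j=\theta_j(M+\theta_jD)^{-1}D,\qquad j=0,\dots,J .
\]
The inverse of an SDDM matrix is entrywise nonnegative, and $M\mathbf 1\ge0$. So $P_j$ is nonnegative with row sums at most $1$. On an eigenvector of $D^{-1}M$ with eigenvalue $\nu$, it acts as $\theta_j/(\theta_j+\nu)$. It follows that $P_{j-1}-P_j=P_j(I-P_{j-1})$ and
\[
\|P_ju\|_M^2\le\theta_j\|u\|_D^2,\qquad \theta_j\|(I-P_j)u\|_D^2\le\|u\|_M^2 .
\]
Put $Q_0=I$, $Q_j=P_j$ for $1\le j\le J$, and $Q_{J+1}=P_J$. Set $\theta_{J+1}=\theta_J$ and $N=J+2$. Each of these $N$ operators satisfies
\begin{equation}\label{synth}
\|Q_ju\|_\infty\le\|u\|_\infty,\qquad \|Q_ju\|_M^2\le\theta_j\|u\|_D^2 .
\end{equation}
By telescoping, every $u$ equals $\sum_jQ_ju_j$, where $u_0=(I-P_0)u$, $u_j=(I-P_{j-1})u$ for $1\le j\le J$, and $u_{J+1}=u$. These vectors satisfy
\begin{equation}\label{anal}
\|u_j\|_\infty\le2\|u\|_\infty,\qquad \theta_j\|u_j\|_D^2\le\|u\|_M^2 .
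\end{equation}

\textbf{The step.} Let $v_j$ minimize $m_j(v)=r^\T Q_jv+\frac32\theta_j\|v\|_D^2$ over $\|v\|_\infty\le\frac1{32}$. This problem is separable, and $v_j$ is obtained by clipping the coordinates of $-(3\theta_jD)^{-1}Q_j^\T r$. The step is $v=\frac1N\sum_jQ_jv_j$, and computing it takes at most $2N$ solves. By~\eqref{synth}, $\|v\|_\infty\le\frac1{32}$. So (i) and~\eqref{synth} give
\[
\Theta(z+v)-\Theta(z)\le r^\T v+\tfrac32\|v\|_M^2\le\frac1N\sum_jm_j(v_j).
\]
Let $z^\circ$ minimize $\Theta$. By (ii), there is $\alpha=\Omega(1/\ell)$, with $\alpha\le1$, such that $u=\alpha(z^\circ-z)$ has $\|u\|_\infty\le\frac1{32}$. By (i) and convexity,
\[
r^\T u+\tfrac16\|u\|_M^2\le\Theta(z+u)-\Theta(z)\le-\alpha G .
\]
By~\eqref{anal}, the vectors $u_j/(9N)$ are feasible for the problems defining $v_j$, and
\[
\sum_jm_j(v_j)\le\sum_jm_j\Big(\frac{u_j}{9N}\Big)\le\frac1{9N}\Big(r^\T u+\tfrac16\|u\|_M^2\Big)\le-\frac{\alpha G}{9N}.
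\]
Thus one step multiplies the gap by at most $1-\zeta$, where $\zeta=\alpha/(9N^2)=\Omega(\ell^{-3})$.

\textbf{Inexact solves.} We have $1\le d_v\le2^\ell$ and $n\le2^\ell$. So every matrix that we invert has its spectrum in $[2^{-\mathcal O(\ell)},2^{\mathcal O(\ell)}]$. The set $\mathcal S$ is convex and contains $z^\circ$, so (i) and (ii) give $\|\nabla\Theta\|_1\le2^{\mathcal O(\ell)}$ within distance $\frac1{32}$ of $\mathcal S$. Clipping is $1$-Lipschitz. Hence solver errors $\epsilon'$, and rounding errors of that size in the data or the iterate, change $\Theta(z+v)$ by at most $2^{\mathcal O(\ell)}\epsilon'$.

Choose $\epsilon'=2^{-\mathcal O(\ell)}$ so that this is at most $\frac12\zeta2^{-C\ell}$. After $i$ steps the gap is at most
\[
(1-\zeta)^i\big(\Theta(z_0)-\min\Theta\big)+\tfrac122^{-C\ell},
\]
and in particular the iterates stay in $\mathcal S$. By (iii), $\mathcal O(\ell^4)$ steps suffice, and each uses $\mathcal O(\ell)$ solves.
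\end{proof}

\section{Distributed Newton Lemmas}\label{appB}

\begin{proof}[Proof of Lemma~\ref{heat}]
Since $\psi$ is $c$-Lipschitz and nonconstant, $\Phi$ is $(1/c)$-strongly convex and its domain has nonempty interior. Let $X$ have density proportional to $e^{(tx-\Phi(x))/T}$, and let $\bar x=\mathbb EX=\varphi(t)$. Differentiating under the integral shows that $\varphi$ is smooth, with
\[
\varphi'(t)=\mathrm{Var}(X)/T>0,\qquad \varphi''(t)=\mathbb E(X-\bar x)^3/T^2 .
\]

(a) A density $e^{-U}$ with $U$ $\sigma$-strongly convex has variance at most $1/\sigma$~\cite{bl}. This gives $\varphi'\le c$. If $w>0$, then $\Phi$ is finite on $\mathbb R$ and $\Phi'$ is $(1/w)$-Lipschitz. Integration by parts gives
\[
T=\mathbb E\big[(\Phi'(X)-t)(X-\bar x)\big]=\mathbb E\big[(\Phi'(X)-\Phi'(\bar x))(X-\bar x)\big]\le\mathrm{Var}(X)/w .
\]

(b) Every real log-concave random variable satisfies $|\mathbb E(X-\bar x)^3|\le2\,\mathrm{Var}(X)^{3/2}$~\cite{be}. So $|\varphi''|\le2T^{-1/2}(\varphi')^{3/2}$, which says that $|s'|\le1$.

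(c) Let $x'=\psi(t')$ and $\alpha=(t-t')/T$. The function $U(y)=\Phi(x'+y)-\Phi(x')-t'y$ is convex and has its minimum at $0$. So $e^{-U/T}$ is a mixture of indicators of bounded intervals $[y_1,y_2]$ that contain $0$. For each such interval,
\[
\int_{y_1}^{y_2}(1+\alpha y)e^{\alpha y}\,dy=y_2e^{\alpha y_2}-y_1e^{\alpha y_1}\ge0 .
\]
The density of $X-x'$ is proportional to $e^{\alpha y}e^{-U(y)/T}$. Hence $1+\alpha(\varphi(t)-\psi(t'))\ge0$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{inner}]
Let $\Lambda_j=F(y_j)-F(z^\star)+\frac12\|z_j-z^\star\|_H^2$. With respect to $\|\cdot\|_H$, the functions $h$ and $F$ are $1$-strongly convex, and $\Theta_j$ is $k$-strongly convex.

\textbf{Contraction.} Suppose that $\Theta_j(z_{j+1})\le\min\Theta_j+\xi$, where $\xi\le1$. Compare $z_{j+1}$ with the point $z_{j+1}+\frac1{2k}(z^\star-z_{j+1})$. Strong convexity gives
\[
\Theta_j(z_{j+1})+\tfrac12\big(k-\tfrac12\big)\|z_{j+1}-z^\star\|_H^2\le\Theta_j(z^\star)+2k\xi .
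\]
Convexity of $f$ and of $h$ gives, respectively,
\begin{align*}
\Theta_j(z^\star)&\le(k-1)f(y_j)+F(z^\star)+\tfrac{k-1}2\|z_j-z^\star\|_H^2,\\
\Theta_j(z_{j+1})&\ge kF(y_{j+1})-(k-1)h(y_j).
\end{align*}
Together these yield $(k-\frac12)\Lambda_{j+1}\le(k-1)\Lambda_j+2k\xi$, and therefore
\begin{equation}\label{contract}
\Lambda_j\le\big(1-\tfrac1{2k}\big)^j\Lambda_0+8k\xi .
\end{equation}

\textbf{Initial gap.} Let $F_0=F-\Pi$ and $h_0=h-\Pi$. Since $H^0\le\varphi'(a)\le c$, we have $gc\le H\le2c$ and $gc\le\chi'\le3c$. Also $\chi(a)=\varphi(a)$, so $|\chi(0)-\hat x|\le3c\cdot2\rho+c\cdot4\rho=10c\rho$. Using $b=A\hat x$,
\[
F_0(\lambda)-F_0(0)=\sum_e\int_0^{t_e}(\chi_e-\hat x_e)\ge\sum_ec_e\big(\tfrac12gt_e^2-10\rho|t_e|\big)\ge-\frac{25\rho^2V}g .
\]
Thus $F(0)-\inf F_0\le2^{\mathcal O(\ell)}$, and $\Lambda_0\le2(F(0)-F(z^\star))\le2^{\mathcal O(\ell)}$.

\textbf{Hypotheses of Lemma~\ref{box}.} By induction on $j$, inequality~\eqref{contract} gives $\Lambda_j\le2^{\mathcal O(\ell)}$, uniformly in $j$ and $\xi$. The Hessian of $\Theta_j$ is a Laplacian with edge weights $(\bar\varphi_e'+k^2H_e)/k\le3kc_e$, plus the diagonal $gd_v\cosh z_v$. Moving $z$ by at most $\frac1{32}$ in each coordinate moves the argument of $\bar\varphi_e'$ by at most $\frac1{16k}$. By Lemma~\ref{stable}, each edge weight then changes by a factor of at most $3$. So does each diagonal term, which proves (i).

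Let $L_j=k\inf F_0-(k-1)h_0(y_j)$. Convexity of $h_0$ gives $\Theta_j(z)\ge L_j+\Pi(z)$ for all $z$. Strong convexity of $F$ gives $\|y_j-z_j\|_H^2\le4\Lambda_j$. Hence
\[
\Theta_j(y_j)-L_j\le k\big(F(y_j)-\inf F_0\big)+2k\Lambda_j\le k\big(F(0)-\inf F_0\big)+3k\Lambda_j\le2^{\mathcal O(\ell)} .
\]
This proves (iii). It also shows that $\Pi(z)\le2^{\mathcal O(\ell)}$ on $\mathcal S$. So on $\mathcal S$ we have $\|z\|_\infty=\mathcal O(\ell)$ and $gD\preceq\nabla^2\Theta_j\preceq2^{\mathcal O(\ell)}D$, which is (ii).

\textbf{Accuracy.} Since $\nabla^2\Pi\succeq gI$, we have $\|y_K-z^\star\|_\infty^2\le2\Lambda_K/g$. By~\eqref{contract}, suitable $K=\mathcal O(k\ell)$ and $\xi=2^{-\mathcal O(\ell)}$ give the claimed accuracy. Each of the $K$ steps uses $\mathcal O(\ell^5)$ solves.
\end{proof}

\begin{thebibliography}{99}\small
\bibitem{alow} Z. Allen-Zhu, Y. Li, R. Oliveira, A. Wigderson. Much faster algorithms for matrix scaling. FOCS, 2017.
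\bibitem{shortcuts} I. Anagnostides, C. Lenzen, B. Haeupler, G. Zuzic, T. Gouleakis. Almost universally optimal distributed Laplacian solvers via low-congestion shortcuts. arXiv:2109.05151.
\bibitem{as} Y. Arjevani, O. Shamir. Oracle complexity of second-order methods for finite-sum problems. ICML, 2017.
\bibitem{amv} K. Axiotis, A. Madry, A. Vladu. Circulation control for faster minimum cost flow in unit-capacity graphs. arXiv:2003.04863.
\bibitem{bl} H. J. Brascamp, E. H. Lieb. On extensions of the Brunn--Minkowski and Pr\'ekopa--Leindler theorems. J. Funct. Anal. 22, 1976.
\bibitem{be} S. Bubeck, R. Eldan. The entropic barrier: a simple and optimal universal self-concordant barrier. COLT, 2015.
\bibitem{ball} Y. Carmon, A. Jambulapati, Q. Jiang, Y. Jin, Y. T. Lee, A. Sidford, K. Tian. Acceleration with a ball optimization oracle. NeurIPS, 2020.
\bibitem{chen} L. Chen, R. Kyng, Y. P. Liu, R. Peng, M. Probst Gutenberg, S. Sachdeva. Maximum flow and minimum-cost flow in almost-linear time. FOCS, 2022.
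\bibitem{ckmst} P. Christiano, J. Kelner, A. Madry, D. Spielman, S.-H. Teng. Electrical flows, Laplacian systems, and faster approximation of maximum flow in undirected graphs. STOC, 2011.
\bibitem{cmtv} M. B. Cohen, A. Madry, D. Tsipras, A. Vladu. Matrix scaling and balancing via box constrained Newton's method and interior point methods. FOCS, 2017.
\bibitem{dn} N. Doikov, Yu. Nesterov. Contracting proximal methods for smooth convex optimization. SIAM J. Optim. 30, 2020.
\bibitem{forster} S. Forster, G. Goranci, Y. P. Liu, R. Peng, X. Sun, M. Ye. Minor sparsifiers and the distributed Laplacian paradigm. FOCS, 2021.
\bibitem{gb} P. Giselsson, S. Boyd. Linear convergence and metric selection for Douglas--Rachford splitting and ADMM. IEEE Trans. Automat. Control 62, 2017.
\bibitem{ls} Y. T. Lee, A. Sidford. Path finding methods for linear programming. FOCS, 2014.
\bibitem{livne} O. E. Livne. NLF: a resistor-network framework and linear-time solver for convex network-flow equilibria. arXiv:2607.02041.
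\bibitem{nesterov} Yu. Nesterov. \emph{Introductory Lectures on Convex Optimization}. Kluwer, 2004.
\bibitem{ps} R. Peng, D. Spielman. An efficient parallel solver for SDD linear systems. STOC, 2014.
\bibitem{rock} R. T. Rockafellar. Augmented Lagrangians and applications of the proximal point algorithm in convex programming. Math. Oper. Res. 1, 1976.
\bibitem{stampacchia} G. Stampacchia. Le probl\`eme de Dirichlet pour les \'equations elliptiques du second ordre \`a coefficients discontinus. Ann. Inst. Fourier 15, 1965.
\bibitem{tbj} R. Tutunov, H. Bou-Ammar, A. Jadbabaie. Distributed SDDM solvers: theory \& applications. arXiv:1508.04096.
\bibitem{xf} Z. Xiong, R. M. Freund. The role of level-set geometry on the performance of PDHG for conic linear optimization. arXiv:2406.01942.
\bibitem{add} M. Zargham, A. Ribeiro, A. Jadbabaie, A. Ozdaglar. Accelerated dual descent for network optimization. arXiv:1104.1157.
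\end{thebibliography}

\end{document}
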